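\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand\K{\mathbf K}\newcommand\I{\mathbf I}\newcommand\E{\mathbf E}
\newcommand\PP{\mathbf P}\newcommand\T{\mathbf T}\newcommand\m{\mathbf m}
\newcommand\ch{\mathcal H}\newcommand\cA{\mathcal A}
\newcommand\N{\mathbb N}\newcommand\BT{\{0,1\}}

\begin{document}
\title{Optimal Subsample Bounds for Regression\\ on a Fixed Number of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein bounded the complexity of the simplest total function fitting a sample by the costs of its single examples plus the information that the halting sequence has about the sample. For each fixed number $n$ of examples, we find the best possible bound of this kind in terms of the costs of all subsamples, and construct samples that attain it to logarithmic precision. For partial functions, this determines all possible lists of subsample complexities, up to an error logarithmic in the bit length of the sample. These lists form a finite union of polyhedral cones, which is convex only for $n\le3$.
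\end{abstract}

\section{Introduction}
Regression is the search for a function that reproduces given examples. A sample is a list $S=((x_i,y_i))_{i=1}^n$ of pairs of natural numbers with distinct $x_i$, and $f$ fits it if $f(x_i)=y_i$ for all $i$. Occam's razor favors the fitting function with the shortest program. The following theorem \cite{Eps23} bounds the length of that program. Here $\K$ is prefix complexity and $\I(S;\ch)$ is the information about $S$ in the halting sequence (see Section~\ref{sec:conv}).

\medskip\noindent\textbf{Theorem} (Epstein). \textit{Every sample is fitted by a total computable $f$ with $\K(f)\le\sum_i\K(y_i|x_i)+\I(S;\ch)$, up to a term logarithmic in the right side.}\medskip

This bound pays for each example separately. When groups of examples share short programs, one can do better. We determine exactly how much better. Throughout, \emph{$n$ is fixed and the constants in $O(\cdot)$ depend on it}, whereas Epstein's theorem is stated uniformly in $n$.

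For $A\subseteq[n]=\{1,\dots,n\}$, let $S_A$ be the subsample indexed by $A$. Let $\PP_S(A)$ and $\T_S(A)$ be the least complexities of a partial and of a total computable function fitting $S_A$, both taken to be $0$ for $A=\emptyset$. These are \emph{profiles}: monotone real functions $c$ on the subsets of $[n]$ with $c(\emptyset)=0$. Writing $c(i)=c(\{i\})$ and $t^+=\max\{t,0\}$, define
\begin{equation}\label{eq:star}
c^*(B)=\min\Big\{\sum_{A\neq\emptyset} w_A\;:\;w_A\ge0,\ \ \sum_{A\ni i}\big(w_A-c(A)+c(i)\big)^+\ge c(i)\text{ for all }i\in B\Big\}.
\end{equation}
The formula describes a code that stores a $w_A$-bit hash of the program for each subsample $A$. The first $c(A)-c(i)$ bits of this hash may be useless for example $i$, and each further bit reveals one bit of $y_i$. We call $c$ \emph{admissible} if $c^*=c$. Every $c^*$ is admissible, and $c^*(B)\le\sum_{i\in B}c(i)$. So for fixed $n$ the next bound strengthens Epstein's.

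\medskip\noindent\textbf{Theorem.} \textit{Let $k=\sum_i\K(y_i|x_i)$, and let $N\ge2$ bound the lengths of all $x_i,y_i$. For all $B\subseteq[n]$,}
\[
\T_S(B)\le\PP_S^*(B)+\I(S;\ch)+O(\log(k+\I(S;\ch)+2)),\qquad \PP_S(B)\le\PP_S^*(B)+O(\log N).
\]

Our main result is the matching lower bound. It holds for every admissible profile, every amount of halting information, and all subsamples at once.

\medskip\noindent\textbf{Theorem.} \textit{Let $g$ be admissible, $h\in\N$ and $L=g([n])+h+2$. There is a sample $S$, with strings of length $O(L^2)$, such that for all nonempty $B$, up to $O(\log L)$,}
\[
\PP_S(B)=g(B),\qquad \T_S(B)=g(B)+h,\qquad \I(S;\ch)=h.
\]

Thus, to logarithmic precision, admissibility is the only constraint on the subsample complexities of partial functions. The same is true for total functions when $\I(S;\ch)$ is negligible. When it is not, we place $\T_S$ between $g$ and $g+\I(S;\ch)$ for an admissible $g$, but we do not describe which intermediate profiles occur.

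These constraints differ from those on the complexities of subtuples of a tuple. The latter obey the same linear inequalities as Shannon entropy \cite{HRSV00}, and for $n\ge4$ those inequalities are not finitely generated \cite{Mat07}. The admissible profiles form a finite union of polyhedral cones, which is not convex for $n\ge4$. Also, if all $(n-1)$-subtuples of a tuple have complexity at most $m$, then Han's inequality bounds the complexity of the tuple by about $\frac n{n-1}m$. For regression the factor does not tend to $1$.

\medskip\noindent\textbf{Theorem.} \textit{Fix $n\ge3$. If $\PP_S(A)\le m$ whenever $|A|=n-1$, then $\T_S([n])\le\frac95m+\I(S;\ch)$, up to a logarithmic term. The factor $\frac95$ is optimal for every $n\ge3$, even among samples with $\I(S;\ch)=O(\log m)$.}\medskip

The closest earlier work, besides \cite{Eps23}, concerns two examples or special samples. To logarithmic precision, $\PP_S([n])=\max_i\K(y_i|x_i)$ for the sample $((a,b),(b,a))$ \cite{BGLVZ98} and for samples whose labels are all equal \cite{Muc02}. Vereshchagin and Muchnik \cite{VM11} call $\PP_S([2])$ the joint conditional complexity, and show that it is not determined by the complexities of the tuples formed from the four strings. Related problems in Shannon theory are broadcasting with side information \cite{AHLSW08} and computation broadcast \cite{SJ19}. The ideas that the proofs borrow are credited where they are used.

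\section{Conventions}\label{sec:conv}
We identify numbers with binary strings, write $\|p\|$ for length, and take logarithms to base $2$. Constants in $O(\cdot)$ depend only on $n$ and on a fixed universal prefix machine $U$. A \emph{program} is a string on which $U$ halts. Let $f_p$ be the partial computable function with index $U(p)$ in a standard numbering; it is nowhere defined if $p$ is not a program. Let $f_p^t$ be the part of $f_p$ computed within $t$ steps, and let $\K(f)=\min\{\|p\|:f_p=f\}$. Then
\begin{equation}\label{eq:single}
\K(y_i|x_i)-O(1)\le\PP_S(i)\le\K(y_i|x_i)+O(\log(\K(y_i|x_i)+2)).
\end{equation}
For the halting sequence $\ch$, put $\I(S;\ch)=\K(S)-\K(S|\ch)$, which we may take to be nonnegative. An \emph{elementary} measure is a probability measure with finite support and rational values. A \emph{table} is a function $\N\to\N$ given by a finite list of values and equal to $0$ elsewhere. We abbreviate $c(\{i,j\})$ to $c(ij)$, and so on.

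\begin{lmm}[Coding theorem, see \cite{LV}]\label{lmm:coding}
If $\mu(y|x)\ge0$ is lower semicomputable and $\sum_y\mu(y|x)\le1$ for all $x$, then $\K(y|x)\le-\log\mu(y|x)+O(1)$. The same holds relative to $\ch$.
\end{lmm}
Applied to $\mu(y|x)=\sum\{2^{-\|p\|}:f_p(x)=y\}$, this gives
\begin{equation}\label{eq:count}
|\{p\in\BT^r:f_p(x)=y\}|=O(2^{r-\K(y|x)}).
\end{equation}

\begin{lmm}[Muchnik \cite{Muc02}; see {\cite[Section 3.3]{MRS11}}]\label{lmm:muchnik}
Let $N\ge2$, let $p$ be a string of length at most $N$, let $w\le N$ be a natural number, and let $u_1,\dots,u_n$ be strings. There is $z\in\BT^w$ with $\K(p|u_i,z)\le(\K(p|u_i)-w)^++O(\log N)$ for all $i$.
\end{lmm}
This theorem is usually written out for two conditions, so the appendix proves the form above.

\section{Results}
A family $w=(w_A)$ of nonnegative reals, indexed by the nonempty $A\subseteq[n]$, is an \emph{allocation}. Its size is $|w|=\sum_Aw_A$. Relative to a profile $c$, the \emph{gain} of $i\in A$ from $A$ is $(w_A-c(A)+c(i))^+$. It is at most $w_A$, with equality for $A=\{i\}$. The allocation \emph{pays for} $B$ if every $i\in B$ has total gain at least $c(i)$. So $c^*(B)$ is the least size of an allocation that pays for $B$. We will use that, for $a\ge0$, the map $t\mapsto(t-a)^+$ is superadditive on $t\ge0$.

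\begin{lmm}\label{lmm:star}
Let $c$ and $c'$ be profiles.
\begin{enumerate}
\item[(a)] $c^*$ is a profile, $c^*\le c$, $c^*(i)=c(i)$, and $c^*(A\cup B)\le c^*(A)+c^*(B)$.
\item[(b)] $c^*$ is admissible.
\item[(c)] $(\lambda c)^*=\lambda c^*$ for $\lambda\ge0$. If $|c-c'|\le\epsilon$ everywhere, then $|c^*-c'^*|\le3\cdot2^n\epsilon$ everywhere.
\item[(d)] If $c(A)=\sum_{i\in A}c(i)$ for all $A$, then $c$ is admissible.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Monotonicity is clear. The single entry $w_B=c(B)$ pays for $B$. Paying for $i$ takes size at least $c(i)$. The sum of allocations paying for $A$ and for $B$ pays for $A\cup B$.

(b) Let $g=c^*$, and let $u$ pay for $B$ relative to $g$. For each nonempty $D$, take an allocation of size $g(D)$ that pays for $D$ relative to $c$. Lower its entries to get an allocation $v^D$ of size $\min\{u_D,g(D)\}$. Under $v^D$ and relative to $c$, each $i\in D$ has total gain at least
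\[
\big(c(i)-(g(D)-u_D)^+\big)^+=\min\big\{c(i),\,(u_D-g(D)+g(i))^+\big\}.
\]
By superadditivity, $\sum_Dv^D$ pays for $B$ relative to $c$. Hence $g(B)\le|u|$.

(c) Scaling is immediate. If $w$ pays for $B$ relative to one of $c,c'$, then adding $3\epsilon$ to every entry makes it pay relative to the other.

(d) Let $w$ pay for $B$. We may assume $w_A\le c(A)$, since $w_A=c(A)$ already pays for $A$. By superadditivity with $a=c(A)-w_A$, the gains from $A$ sum to at most $w_A$. So $|w|\ge\sum_{i\in B}c(i)$.
\end{proof}

The next lemma turns a random function into a simple one. It is a variant of the Epstein--Levin theorem \cite{Lev16,MSV12}, and it plays the role of the stochasticity argument in \cite{Eps23}.

\begin{lmm}\label{lmm:derand}
Let $\nu_t$ be elementary measures on tables, computed from $t\in\N$ by a program of length $a$. Let $b\in\N$. If for all large $t$ a table drawn from $\nu_t$ fits $S_B$ with probability at least $2^{-b}$, then
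\[
\T_S(B)\le b+\I(S;\ch)+O(a+\log(b+\I(S;\ch)+2)).
\]
\end{lmm}
\begin{proof}
Let $\m(S')=2^{-\K(S')}$ on samples of size $n$. Let $\m_t$ be computable, finitely supported, rational approximations increasing to $\m$. Fix $j\in\N$. We list tables in stages.

At stage $t$, a sample $S'$ is \emph{waiting} if $\nu_t$ fits $S'_B$ with probability at least $2^{-b}$ and no listed table fits $S'_B$. Suppose the waiting samples have $\m_t$-weight above $2^{-j}$. By averaging, some table in the support of $\nu_t$ fits $S'_B$ for a set of waiting $S'$ of weight at least $2^{-j-b}$. List the first such table, and repeat until the waiting weight is at most $2^{-j}$.

Different tables remove disjoint sets of samples, so at most $2^{j+b}$ tables are ever listed. Each therefore has complexity at most $j+b+O(a+\log(j+b+2))$.

Let $W$ consist of the samples that are waiting at the end of all sufficiently late stages. The members of any finite subset of $W$ eventually wait together, so $\m(W)\le2^{-j}$. The definition of $W$ is $\Sigma^0_2$, so $W$ can be enumerated from the parameters with oracle $\ch$. Apply Lemma~\ref{lmm:coding} to $2^j\m$ restricted to $W$. If $S\in W$, then
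\[
\K(S|\ch)\le\K(S)-j+O(a+\log(j+b+2)).
\]
This fails for a suitable $j=\I(S;\ch)+O(a+\log(b+\I(S;\ch)+2))$. For that $j$ we have $S\notin W$, so a listed table fits $S_B$.
\end{proof}

\begin{thr}\label{thr:upper}
Let $k=\sum_i\K(y_i|x_i)$, and let $N\ge2$ bound the lengths of all $x_i,y_i$. For all $B\subseteq[n]$,
\begin{align}
\T_S(B)&\le\PP_S^*(B)+\I(S;\ch)+O(\log(k+\I(S;\ch)+2)),\label{eq:total}\\
\PP_S(B)&\le\PP_S^*(B)+O(\log N).\label{eq:partial}
\end{align}
\end{thr}
\begin{proof}
Put $c=\PP_S$ and $\kappa=k+2$. For nonempty $A$, let $p_A$ be a program of length $c(A)$ fitting $S_A$. Take an optimal allocation for $B$, round it up to integers, and set to zero each entry from which nobody gains. The result $w$ pays for $B$, and $|w|\le c^*(B)+2^n=O(\kappa)$. Let $\cA=\{A:w_A>0\}$.

\emph{Total functions.} Each $A\in\cA$ has $c(A)<w_A+c(i)=O(\kappa)$ for some $i$. So $w$ and the values of $c$ on $\cA$ and on singletons can be described in $O(\log\kappa)$ bits. By \eqref{eq:single} and \eqref{eq:count}, there is a natural number $\delta=O(\log\kappa)$ such that, whenever $i\in A\in\cA$, at most $2^{c(A)-c(i)+\delta}$ strings $p$ of length $c(A)$ have $f_p(x_i)=y_i$.

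We define $\nu_t$. For each $A\in\cA$, form a random set $Z_A\subseteq\BT^{c(A)}$ by including each string with probability $2^{-w_A}$, all choices being independent. Call $y$ an \emph{$i$-candidate at $x$} if
\begin{itemize}
\item $y=f^t_p(x)$ for some $p$ of length $c(i)$, and
\item for each $A\in\cA$ containing $i$, the set $\{p\in\BT^{c(A)}:f_p^t(x)=y\}$ meets $Z_A$ and has at most $2^{c(A)-c(i)+\delta}$ elements.
\end{itemize}
Then, independently for each $x\le t$, choose $i\in[n]$ uniformly and let the value of the table at $x$ be a uniformly chosen $i$-candidate at $x$, or $0$ if there is none. The sequence $\nu_t$ has a program of length $O(\log\kappa)$.

Let $t$ exceed all $x_i$ and the running times of all $f_{p_A}(x_i)$ with $i\in A$. Condition on the event that $p_A\in Z_A$ for all $A\in\cA$, which has probability $2^{-|w|}$. Now $y_i$ is an $i$-candidate at $x_i$. Fix $i\in B$. At most $2^{c(i)}$ values $y\ne y_i$ satisfy the first requirement at $x_i$. No $p_A$ with $A\ni i$ outputs such a value, so the conditioning does not affect it. It is a candidate with probability at most
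\[
\prod_{A\in\cA,\ A\ni i}\min\{1,2^{c(A)-c(i)+\delta-w_A}\}\le2^{2^n\delta-c(i)},
\]
because $w$ pays for $i$. By Markov's inequality, with probability at least $1/2$ there are at most $2n2^{2^n\delta}=\kappa^{O(1)}$ wrong candidates, summed over $i\in B$. In that case the table fits $S_B$ with probability at least $\kappa^{-O(1)}$. Lemma~\ref{lmm:derand} with $b=|w|+O(\log\kappa)$ gives \eqref{eq:total}.

\emph{Partial functions.} All $c(A)$ and $w_A$ are $O(N)$. Go through the sets $A\in\cA$ in order. For each one, apply Lemma~\ref{lmm:muchnik} to $p_A$ to get a string $z_A$ of length $w_A$, where the condition $u_i$ consists of $x_i$ and the strings chosen earlier.

Let $i\in A$. Describing $p_A$ by its position in an enumeration of the set in \eqref{eq:count} gives $\K(p_A|x_i,y_i)\le c(A)-c(i)+O(\log N)$. Hence
\[
\K(p_A|u_i)\le\K(y_i|u_i)+c(A)-c(i)+O(\log N).
\]
Let $\gamma$ be the gain of $i$ from $A$. Since $y_i=f_{p_A}(x_i)$, we get
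\[
\K(y_i|u_i,z_A)\le\big(\K(y_i|u_i)-\gamma\big)^++O(\log N),
\]
the case $\gamma=0$ being trivial. For $i\in B$ the gains sum to at least $c(i)$, so $\K(y_i|x_i,(z_A)_{A\in\cA})=O(\log N)$.

A program for $S_B$ consists of the strings $z_A$, these short conditional descriptions, and a rule that recovers $i$ from $x_i$. The rule takes $O(\log N)$ bits: for each pair of inputs, it records a length or a bit at which they differ. This gives \eqref{eq:partial}.
\end{proof}

We turn to the lower bound. Each subsample will receive its own key, and each input will contain its label encrypted under the key of every subsample to which it belongs. The difficulty is that a program may hold arbitrary joint information about the keys. We show that such information is worth no more than an allocation.

Let $c$ be an integer profile and $q=2+2\sum_Ac(A)$. Choose uniformly and independently
\begin{itemize}
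\item a \emph{key} $\xi_A\in\BT^{c(A)}$ for each nonempty $A$,
\item a \emph{secret} $z_i\in\BT^{c(i)}$ for each $i$,
\item a polynomial $\phi_{iA}$ of degree less than $q$ over $GF(2^q)$ for each $A$ and $i\in A$.
\end{itemize}
For $\eta\in\BT^{c(A)}$, let $\phi_{iA}[\eta]$ be the first $c(i)$ bits of the value of $\phi_{iA}$ at $\eta$ padded with zeros. These values are uniform and independent at any $q$ or fewer distinct points. The \emph{view} of $i$ is
\[
u_i=\Big(i,\ \big(\phi_{iA},\ \phi_{iA}[\xi_A]\oplus z_i\big)_{A\ni i}\Big).
\]
It has length $O(q^2)$. For any $A\ni i$, the secret $z_i$ can be computed from $u_i$ and $\xi_A$.

The analysis uses a standard pruning step, which finds a block source in the sense of \cite{CG88} inside any set of keys.

\begin{lmm}\label{lmm:tree}
Let $\emptyset\ne W\subseteq X_1\times\dots\times X_m$, where $|X_j|\le2^q$. There are $Y\subseteq W$ and natural numbers $s_j$ such that, in the tree of prefixes of $Y$, every node of length $j-1$ has exactly $2^{s_j}$ children, and $2^{\sum_js_j}=|Y|\ge|W|/(2q+2)^m$.
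\end{lmm}
\begin{proof}
Treat $j=m,\dots,1$ in turn. Before step $j$, all nodes of length $j$ have equally many leaves below them. Group the nodes of length $j-1$ by the integer part of the logarithm of their number of children. There are at most $q+1$ groups. Keep the group with the most leaves, and let $s_j$ be its label. Keep exactly $2^{s_j}$ children of each of its nodes. This step loses a factor of at most $2(q+1)$, and leaves the subtrees of the surviving children intact.
\end{proof}

\begin{lmm}\label{lmm:guess}
For every function $F$, computable or not, and every $B\subseteq[n]$,
\[
\Pr[F(u_i)=z_i\text{ for all }i\in B]\le q^{O(1)}\,2^{-c^*(B)}.
\]
\end{lmm}
\begin{proof}
Call this probability $\pi$, and assume $\pi>0$. Let $\xi$ be the tuple of keys, and put $\alpha_i(\xi)=\Pr[F(u_i)=z_i\mid\xi]$. Given $\xi$, the pairs $(u_i,z_i)$ are independent, so $\pi=\E_\xi\prod_{i\in B}\alpha_i(\xi)$.

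Only $O(q^2)$ random bits are involved, so each nonzero $\alpha_i(\xi)$ is at least $2^{-O(q^2)}$. By the pigeonhole principle, there are natural numbers $e_i$, $i\in B$, and a nonempty set $W$ of key tuples such that $2^{-e_i-1}<\alpha_i\le2^{-e_i}$ on $W$ and
\[
\pi\le q^{O(1)}\,|W|\,2^{-\sum_Ac(A)-\sum_{i\in B}e_i}.
\]
Order the sets $A$ arbitrarily and apply Lemma~\ref{lmm:tree}. We get $Y\subseteq W$ and numbers $0\le s_A\le c(A)$ with
\begin{equation}\label{eq:pi}
\pi\le q^{O(1)}\,2^{-\sum_A(c(A)-s_A)-\sum_{i\in B}e_i}.
\end{equation}
The set $Y$ depends on $F$ and $B$, but not on any of the random choices.

Fix $i\in B$ and write $k=c(i)$. Let $A\ni i$. Let $C\subseteq\BT^{c(A)}$ be the set of continuations of a node of $Y$ just before coordinate $A$, so $|C|=2^{s_A}$. For $v\in\BT^k$, put $X_{C,v}=|\{\eta\in C:\phi_{iA}[\eta]=v\}|$. Expand $X_{C,v}^q$ as a sum over $q$-tuples from $C$. Such a tuple has one of at most $q^q$ equality patterns. A pattern with $r$ classes contributes at most $2^{(s_A-k)r}$ to the expectation. Therefore
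\[
\E X_{C,v}^q\le q^q\,2^{q(s_A-k)^+}.
\]
Let $\lambda_A=\max_{C,v}X_{C,v}/2^{s_A}$. There are at most $2^q$ pairs $(C,v)$, so
\begin{equation}\label{eq:load}
\E\lambda_A\le(\E\lambda_A^q)^{1/q}\le2q\,2^{(s_A-k)^+-s_A}=2q\,2^{(k-s_A)^+-k}.
\end{equation}
The variable $\lambda_A$ depends only on $\phi_{iA}$, so the $\lambda_A$ are independent.

Now draw $\xi$ uniformly from $Y$, with the polynomials and $z_i$ drawn as before. Since $Y\subseteq W$, we have $F(u_i)=z_i$ with probability above $2^{-e_i-1}$. We bound this probability from above.

Fix the polynomials. Given the earlier keys, $\xi_A$ is uniform on one of the sets $C$. So the tuple $(\phi_{iA}[\xi_A])_{A\ni i}$ takes any given value with probability at most $\prod_{A\ni i}\lambda_A$. For each possible view $u$, the event that $u_i=u$ and $z_i=F(u)$ prescribes both this tuple and the independent secret $z_i$. Its probability is thus at most $2^{-k}\prod_{A\ni i}\lambda_A$. There are at most $\prod_{A\ni i}2^k$ views with the fixed polynomials. Summing over them, averaging over the polynomials, and using \eqref{eq:load},
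\[
2^{-e_i-1}\le2^{-k}\prod_{A\ni i}\big(2^k\,\E\lambda_A\big)\le q^{O(1)}\,2^{-k+\sum_{A\ni i}(k-s_A)^+}.
\]
That is,
\begin{equation}\label{eq:pay}
\sum_{A\ni i}(c(i)-s_A)^++e_i+O(\log q)\ge c(i)\qquad\text{for all }i\in B.
\end{equation}

Under the allocation $w_A=c(A)-s_A$, the gain of $i$ from $A$ is $(c(i)-s_A)^+$. Add $e_i+O(\log q)$ to $w_{\{i\}}$ for each $i\in B$. By \eqref{eq:pay}, the result pays for $B$. Hence
\[
c^*(B)\le\sum_A(c(A)-s_A)+\sum_{i\in B}e_i+O(\log q),
\]
and \eqref{eq:pi} completes the proof.
\end{proof}

To bring in the halting term, we prefix each secret with a tag that defeats every short total program found early in an enumeration. This adapts the diagonal argument that separates total from ordinary conditional complexity \cite[Section 2]{MSV12}.

\begin{thr}\label{thr:lower}
Let $g$ be admissible, $h\in\N$ and $L=g([n])+h+2$. There is a sample $S$, with strings of length $O(L^2)$, such that for all $i$ and all nonempty $B$, up to $O(\log L)$,
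\[
\K(y_i|x_i)=g(i),\qquad\PP_S(B)=g(B),\qquad \T_S(B)=g(B)+h,\qquad \I(S;\ch)=h.
\]
\end{thr}
\begin{proof}
Use the random construction above with $c=\lceil g\rceil$. Then $q=O(L)$, $\K(c,h)=O(\log L)$, and $c^*=g\pm O(1)$ by Lemma~\ref{lmm:star}(c).

Let $V$ be the finite set of possible views, and let $r=c([n])+h$. Call a program $p$ \emph{complete} if $\|p\|\le r$ and $f_p$ is defined on all of $\{0,\dots,2^h\}\times V$. The complete programs can be enumerated given $c$ and $h$. Give $p$ the weight $2^{-\|p\|}$, let $\sigma\le1$ be the total weight of the complete programs, and put $\omega=\lfloor2^h\sigma\rfloor$.

The \emph{early} programs form the shortest initial segment of the enumeration that has weight at least $\omega2^{-h}$. They can be computed from $c,h,\omega$. The other complete programs are \emph{late}. Their weight is below $2^{-h}$, so for every $b$ at most $2^{b-h}$ late programs have length at most $b$.

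For $u\in V$, let $\tau(u)$ be the first string of length $r+1$ that is not a prefix of $f_p(\omega,u)$ for any early $p$. It exists because there are at most $2^r$ early programs. The random sample $S$ is given by
\[
x_i=(\omega,u_i),\qquad y_i=\tau(u_i)z_i.
\]
Its inputs are distinct, and its strings have length $O(L^2)$.

\emph{Upper bounds.} Given $c,h,B,\xi_B$, one computes $y_i$ from $x_i$ for every $i\in B$. If $\omega$ is read from the input, this defines a partial function. If $\omega$ is stored in the program, and inputs not of the expected form are sent to $0$, it defines a total function. So for every outcome,
\[
\PP_S(B)\le g(B)+O(\log L),\qquad\T_S(B)\le g(B)+h+O(\log L).
\]

\emph{Lower bounds.} For a fixed program $p$, let $F(u)$ be $f_p(\omega,u)$ with its first $r+1$ bits removed, and arbitrary where this is undefined. The number $\omega$ does not depend on the random choices. So by Lemma~\ref{lmm:guess}, $f_p$ fits $S_B$ with probability at most $L^{O(1)}2^{-g(B)}$.

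Consider all programs of length at most $g(B)-\Delta$, together with all late programs of length at most $g(B)+h-\Delta$. There are at most $2\cdot2^{g(B)-\Delta}$ of them. Take a suitable $\Delta=O(\log L)$. Then with probability at least $3/4$, for all nonempty $B$ at once, none of these programs fits $S_B$. On this event $\PP_S(B)>g(B)-\Delta$.

A program of length at most $g(B)+h-\Delta$ for a total function is complete. If it is early, it fits no example, by the choice of $\tau$. If it is late, it has just been excluded. So on the same event $\T_S(B)>g(B)+h-\Delta$.

\emph{Halting information.} The distribution $\mu$ of $S$ is elementary and can be computed from $c,h,\omega$. Hence $\K(S)\le-\log\mu(S)+h+O(\log L)$. By Kraft's inequality, $\K(S|\ch)\ge-\log\mu(S)-2$ with probability at least $3/4$. Fix $S$ for which both events occur. Then $\I(S;\ch)\le h+O(\log L)$. The reverse inequality follows from \eqref{eq:total}, since $\PP_S^*\le\PP_S$. Finally, \eqref{eq:single} gives the value of $\K(y_i|x_i)$.
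\end{proof}

By Lemma~\ref{lmm:star}(d), we may take $g$ additive. So Epstein's bound is attained, to logarithmic precision, for any prescribed values of the $\K(y_i|x_i)$ and of $\I(S;\ch)$. Let $\Gamma_n$ be the set of admissible profiles.

\begin{cor}\label{cor:region}
The following sets are equal to $\Gamma_n$:
\begin{enumerate}
\item[(a)] the limits of $\PP_{S_m}/m$, over sequences of samples $S_m$ of bit length polynomial in $m$;
\item[(b)] the limits of $\T_{S_m}/m$, over sequences of samples $S_m$ with $\I(S_m;\ch)=o(m)$.
\end{enumerate}
Moreover, $\Gamma_n$ is a finite union of rational polyhedral cones, which can be computed from $n$.
\end{cor}
\begin{proof}
By Lemma~\ref{lmm:star}, $\Gamma_n$ is closed, is invariant under scaling, and contains every $\PP_S^*$. Also $\PP_S^*\le\PP_S\le\T_S$. So Theorem~\ref{thr:upper} puts both sets of limits inside $\Gamma_n$; in (b) we have $k=O(m)$ by \eqref{eq:single}. Theorem~\ref{thr:lower}, applied to $mg$ with $h=0$, gives the reverse inclusions.

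Admissibility is a first-order statement built from homogeneous linear inequalities with rational coefficients. Fourier--Motzkin elimination turns it into a finite disjunction of systems of such inequalities, some of them strict. Discard the unsatisfiable systems. Since $\Gamma_n$ is closed, the remaining inequalities can be made non-strict.
\end{proof}

Two observations help in evaluating $c^*$. Let $w$ pay for $B$. Say that $A$ \emph{serves} $i$ if $i$ has positive gain from $A$, and put $W_i=\sum_{A\ni i}w_A$. First, since each gain is at most the corresponding entry,
\begin{equation}\label{eq:serve}
W_i\ge c(i)\ \text{ for } i\in B,\qquad\text{and}\qquad W_i\ge c(A)\ \text{ if $A$ serves $i\in B$}.
\end{equation}
Second, we may assume that $w$ is \emph{reduced}, meaning that every set of positive weight lies in $B$ and serves all its members. To arrange this, treat the sets in order of decreasing size. Move the weight of $A$ to the set of members of $B$ that $A$ serves, or discard it if there are none. By monotonicity of $c$ and superadditivity, no member of $B$ loses any gain. In a reduced allocation, a \emph{block} is a set of positive weight with at least two elements.

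\begin{thr}\label{thr:95}
Fix $n\ge3$, and let $m\ge2$. If $\PP_S(A)\le m$ whenever $|A|=n-1$, then
\[
\T_S([n])\le\tfrac95m+\I(S;\ch)+O(\log(m+\I(S;\ch))).
\]
Conversely, there is a sample with $\I(S;\ch)=O(\log m)$, with $\T_S(A)\le m+O(\log m)$ for all $A\ne[n]$, and with $\PP_S([n])\ge\frac95m-O(\log m)$.
\end{thr}
\begin{proof}
Let $g=\PP_S^*$ and $a=\min_ig(i)\le m$. Subadditivity gives $g([n])\le m+a$. Next put weight $m-a/2$ on each of three sets of size $n-1$. Every $i$ lies in at least two of them, and gains at least $2(g(i)-a/2)\ge g(i)$. As $g$ is admissible, $g([n])\le3m-3a/2$. Averaging the two bounds with weights $3/5$ and $2/5$ gives $g([n])\le9m/5$. Now apply \eqref{eq:total}.

For the converse, let $c(i)=4$, $c([n])=9$, and $c(A)=5$ for all other nonempty $A$. By Theorem~\ref{thr:lower} with $g=(m/5)c^*$ and $h=0$, it is enough to show $c^*([n])\ge9$. Let $w$ be a reduced allocation paying for $[n]$, with blocks $A_1,\dots,A_j$. Three cases follow from \eqref{eq:serve}:
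\begin{itemize}
\item If $[n]$ is a block, then $|w|\ge9$.
\item If $j=0$, then $|w|\ge4n>9$.
\item If $j\ge1$ and some $i$ lies in no block, then $|w|\ge w_{\{i\}}+W_{i'}\ge4+5$ for $i'\in A_1$.
\end{itemize}
In the remaining case the blocks are proper subsets that cover $[n]$, so $j\ge2$. Write $w_{A_l}=1+\gamma_l$ and $G=\sum_l\gamma_l$, and let $\sigma$ be the total weight of the singletons. Choose $i_l\notin A_l$. Since $w$ pays for $i_l$, we have $w_{\{i_l\}}+G-\gamma_l\ge4$. Each element occurs at most $j-1$ times among the $i_l$, so summing gives $(j-1)(\sigma+G)\ge4j$. Therefore
\[
|w|=j+G+\sigma\ge j+\frac{4j}{j-1}=5+(j-1)+\frac4{j-1}\ge9.\qedhere
\]
\end{proof}

\begin{thr}\label{thr:shape}
For $n\le2$, a profile is admissible if and only if it is subadditive. For $n=3$, a profile $g$ is admissible if and only if it is subadditive and
\begin{equation}\label{eq:tri}
g(123)\le g(12)+g(13)+g(23)-\tfrac12\big(g(1)+g(2)+g(3)\big).
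\end{equation}
For $n\ge4$, the set $\Gamma_n$ is not convex.
\end{thr}
\begin{proof}
\emph{Necessity.} Subadditivity is Lemma~\ref{lmm:star}(a). For \eqref{eq:tri}, suppose first that no $g(i)$ exceeds the sum of the other two. For $\{i,j,l\}=[3]$, the number $s_{ij}=(g(i)+g(j)-g(l))/2$ then lies between $0$ and $\min\{g(i),g(j)\}$. Put $w_{\{i,j\}}=g(ij)-s_{ij}$. The total gain of $i$ is $2g(i)-s_{ij}-s_{il}=g(i)$, and $|w|$ is the right side of \eqref{eq:tri}. If instead, say, $g(3)>g(1)+g(2)$, then \eqref{eq:tri} follows from
\[
g(123)\le g(12)+g(3)\le g(12)+g(13)+g(23)-g(3).
\]

\emph{Sufficiency.} Let $w$ be a reduced allocation paying for $B$. If $B$ is a block, then $|w|\ge g(B)$ by \eqref{eq:serve}. If there are no blocks, then $|w|\ge\sum_{i\in B}g(i)\ge g(B)$. Otherwise $B=[3]$ and all blocks are pairs. If some pair is not a block, we may assume that $\{1,2\}$ is a block and $\{1,3\}$ is not. Then $|w|\ge W_1+W_3\ge g(12)+g(3)\ge g(123)$. If all three pairs are blocks, adding the three payment conditions gives
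\[
2|w|\ge2\big(g(12)+g(13)+g(23)\big)-g(1)-g(2)-g(3)\ge2g(123).
\]

\emph{Nonconvexity.} Let $n=4$. Put $c(4)=2$, $c(A)=12$ if $A\supsetneq\{1,2\}$, and $c(A)=6$ for all other nonempty $A$. We claim $c^*([4])\ge11$. Let $w$ be a reduced allocation paying for $[4]$. By \eqref{eq:serve}, we may assume that no block strictly contains $\{1,2\}$. Let $j$ be the number of blocks containing $4$. Each of these blocks misses $1$ or $2$.
\begin{itemize}
\item If $j=0$, then $|w|\ge w_{\{4\}}+\frac12(W_1+W_2+W_3)\ge2+9$.
\item If $j=1$ and the block misses $i\in\{1,2\}$, then $|w|\ge W_4+W_i\ge12$.
\item If $j\ge2$, paying for $4$ requires $W_4\ge4j+2\ge10$. So $2|w|\ge W_1+W_2+W_4\ge22$.
\end{itemize}
This proves the claim. Let $g$ be the sum of $c^*$ and its copy with $3$ and $4$ exchanged. Both summands are admissible. We have
\[
g(1)=g(2)=12,\qquad g(3)=g(4)=8,\qquad g(12)=g(134)=g(234)=12,\qquad g([4])\ge22.
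\]
Yet the allocation $w_{\{1,2\}}=4$, $w_{\{1,3,4\}}=w_{\{2,3,4\}}=8$ pays for $[4]$ and has size $20$. So neither $g$ nor $g/2$ is admissible.

For $n>4$, extend each profile $d$ on $[4]$ by $\tilde d(A)=d(A\cap[4])$. The new elements need no payment, and a reduced allocation for $B\cap[4]$ uses only subsets of $[4]$. So $\tilde d^*(B)=d^*(B\cap[4])$, and the same example works.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lmm:muchnik}}
This is the argument of \cite{Muc02,MRS11}. Let $r=\|p\|$ and $D=4N$. Given maps $\psi_1,\dots,\psi_D:\BT^r\to\BT^w$, say that $Z\subseteq[D]\times\BT^w$ \emph{traps} a string $p'$ if $(d,\psi_d(p'))\in Z$ for at least $D/n$ indices $d$. We want maps such that every nonempty $Z$ with $|Z|\le D2^{w-4n}$ traps fewer than $|Z|$ strings.

Choose the maps at random. For such a $Z$ and a fixed $p'$, the number $X$ of indices with $(d,\psi_d(p'))\in Z$ satisfies $\E\,2^{4nX}\le\exp(2^{4n-w}|Z|)\le\exp(D)$. So $p'$ is trapped with probability at most $\exp(D)2^{-4D}\le2^{-2D}$, independently of the other strings. The probability that the maps fail is at most $\sum_{m\ge1}(2^r\cdot D2^w\cdot2^{-2D})^m<1$. Suitable maps can therefore be found by exhaustive search from $N,r,w$.

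Let $l_i=\K(p|u_i)=O(N)$ and $E_i=\{p'\in\BT^r:\K(p'|u_i)\le l_i\}$, so $|E_i|\le2^{l_i}$. For an integer $e\ge4n$, let $Z_i$ consist of the pairs $(d,z)$ such that $z$ has more than $2^{(l_i-w)^++e}$ preimages under $\psi_d$ in $E_i$. Then $|Z_i|\le D2^{\min\{l_i,w\}-e}$. So $Z_i$ traps at most $D2^{l_i-e}$ strings, and these can be enumerated from $u_i$ and the parameters. If $p$ were among them, we would have $l_i\le l_i-e+O(\log(N+e))$. This is false for a suitable $e=O(\log N)$.

Thus no $Z_i$ traps $p$, and some $d$ has $(d,\psi_d(p))\notin Z_i$ for all $i$. Put $z=\psi_d(p)$. Given $u_i$ and $z$, the string $p$ is specified by the parameters, $d$, and its position in an enumeration of $E_i\cap\psi_d^{-1}(z)$. This takes $(l_i-w)^++O(\log N)$ bits.\qed

\end{document}
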